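# Fixed Bitwidths Serialize Two-Sided Adaptive Rounding: Worst-Case Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

GPTQ-2D rounds an $n\times n$ layer under a Kronecker-factored Hessian in $2n-1$ stages and cubic work. Its error bound assumes an unbounded grid. We show that this parallelism and this bound cannot be kept together at a fixed bitwidth. For any constant $c\ge3$, we construct Hessians of polynomial condition number on which a sequential 3-bit sweep meets the bound up to a factor $1+o(1)$. On random weights, every error-feedback algorithm that uses at most $3c$ bits per weight and comes within a factor $n^c$ of the bound needs $\Omega(n^2/\log n)$ stages. As a straight-line program, it needs $\Omega(n^3/\log^2 n)$ operations, even with free setup and fast matrix multiplication. At a large enough bitwidth $\Theta(\log n)$, the bounds become $\Omega(n^2)$ and $\Omega(n^3)$, which is tight on these Hessians. They then also hold for algorithms that call a black-box quantizer polynomially often. We prove analogous bounds for memory traffic, for damped Hessians, and for any fixed number of Kronecker factors. No complexity assumption is used.

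## 1 Introduction

Adaptive rounding replaces a weight matrix $X\in\mathbb R^{m\times n}$ by a matrix $Z$ of grid points, and lets later entries compensate for the errors of earlier ones. Two-sided methods measure the residual $R=Z-X$ by
$$
\mathcal L(R)=\operatorname{vec}(R)^\top(H\otimes G)\operatorname{vec}(R), \tag{1}
$$
where $G\in\mathbb R^{m\times m}$ and $H\in\mathbb R^{n\times n}$ are positive definite.

GPTQ-2D (Chen, Hoefler and Alistarh, 2026) runs GPTQ under this objective in $m+n-1$ stages and $O(mn\max(m,n))$ work. It saves memory traffic by collecting its feedback into matrix products. It also inherits GPTQ's bound on the objective, provided that no value is clipped.

A $b$-bit format has only $2^b$ levels. Clipping the sweep to these levels keeps its speed but forfeits its bound. One could hope for an equally fast algorithm that plans for the limited range, through better scales, a better order, or better feedback. We show that no black-box algorithm achieves this in the worst case, even on Hessians where a simple $b$-bit sweep does meet the bound.

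**Table 1:** Costs for an $n\times n$ layer on the Hessians of Section 4.1, with $k=\Theta(1+(\log n)/b)$. The lower bounds allow an objective of $n^c$ times the no-clipping bound. They hold in the models of Section 3. Work and traffic refer to straight-line programs, and traffic assumes a cache of $o(n^2/k^2)$ words.

| Setting | Stages | Work | Traffic |
|---|---|---|---|
| Unbounded grid, GPTQ-2D | $2n-1$ | $O(n^3)$ | reduced by blocking |
| $b$ bits, Algorithm 1 | $n^2$ | $O(n^3/k)$ | $O(n^3/k)$ |
| Up to $cb$ bits, any algorithm | $\Omega(n^2/k)$ | $\Omega(n^3/k^2)$ | $\Omega(n^3/k^2)$ |
| Unbounded grid, $H\otimes G+\lambda I$, any algorithm | $\Omega(n^2)$ | $\Omega(n^3)$ | $\Omega(n^3)$ |

Table 1 summarizes the results. On an unbounded grid, an error at the bottom of one column can be absorbed at the bottom of a later column, so the columns overlap in time. In our construction, this correction needs more bits than the bottom entries have. Its leading digits must be stored at the top of the later column. The columns are thus forced to run one after another.

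The cubic bound builds on this order. Each of these columns requires a product with a dense matrix, which costs quadratic work by a counting argument. Such costs usually do not add up, because fast matrix multiplication shares work between products. Here they do, because the products take place in disjoint intervals of time.

## 2 Related Work

**Two-sided rounding.** BoA (Kim et al., 2025) and YAQA (Tseng et al., 2026) extend GPTQ (Frantar et al., 2023) to Kronecker-factored Hessians. YAQA showed that $m+n-1$ stages suffice. GPTQ-2D and FastKron (Birnick and Saab, 2026a) keep this number and lower the work to cubic. GPTQ-2D also covers $D$ factors. These results are upper bounds for one particular rounding. Our lower bounds concern every rounding of comparable quality. We know of no earlier lower bound of this kind.

**Error bounds and finite grids.** Without clipping, GPTQ is the nearest plane algorithm of Babai (1986), which yields its error bound (Chen, Shabanzadeh et al., 2026; Birnick, 2026). WaterKron (Birnick and Saab, 2026b) analyzes two-sided rounding at high rate, with unbounded integers and entropy coding. The closest earlier negative result is due to Chee et al. (2023). They give a one-sided example on which clipped GPTQ is worse than rounding to nearest, and they repair it by constraining the feedback. Zhang et al. (2025) bound the alphabet size of a damped, stochastic GPTQ. We show what such repairs can cost in the two-sided setting.

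**Sources of the techniques.** Rows with geometric weights come from beta encoders (Daubechies et al., 2006) and distributed noise shaping (Chou and Güntürk, 2016). Our stage argument adapts the proof that hash chains are sequential relative to a random oracle (Mahmoody et al., 2013; Cohen and Pietrzak, 2018). Overwriting an oracle at a guessed call is also standard in that area. Our work argument combines circuit counting (Shannon, 1949) with a partition of the computation into intervals (Hong and Kung, 1981). The idea that sequential matrix-vector products resist batching underlies the conjecture of Henzinger et al. (2015), which we do not use.

## 3 Preliminaries

This section recalls the no-clipping bound (Section 3.1), and then defines how an algorithm accesses the quantizer (Section 3.2) and what it pays (Section 3.3).

### 3.1 The No-Clipping Bound

Order the entries $a=(i,j)$ column by column. The *pivot* of $a$ is
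$$
\pi_a=\min\{\mathcal L(R)\mid R_a=1,\ R_{a'}=0\text{ for all }a'\text{ before }a\}.
$$
GPTQ produces $\operatorname{vec}(R)=F\operatorname{vec}(E)$, where $E$ holds the local rounding errors and $F$ is unit lower triangular with $F^\top(H\otimes G)F=\operatorname{diag}(\pi)$. Its objective is therefore $\sum_a\pi_aE_a^2$. Put
$$
\mathcal B=\sum_a\pi_a .
$$
Without clipping, the objective is at most $\mathcal B/4$ for nearest-integer rounding, and at most $\mathcal B$ for any quantizer with errors at most $1$.

### 3.2 Quantizer Models

An algorithm that knows all weights and all grid points needs no quantizer calls. We therefore hide one of the two. Let $P$ be a prime. An *offset* is a uniformly random element of $\{0,1/P,\dots,(P-1)/P\}$. All offsets are independent.

**Feedback model.** The weights are $X_a=-\xi_a$, with one hidden offset per entry. Each entry is called once. A call with argument $y$ commits to the level $Z_a=Q(y,X_a)\in\frac1P\mathbb Z$. The function $Q$ is arbitrary but independent of the Hessian, and $y$ can carry the feedback and a scale. GPTQ-2D uses $Q(y,X_a)=\lfloor X_a+y\rceil$, possibly with clipping. The model also allows nonlinear feedback and adaptive orders.

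**Jittered model.** The weights are known, and we take $X=0$. The quantizer is a black box with one hidden offset per entry and integer level. A call at $a$ with argument $y$ yields the grid point $\lfloor y\rfloor+\xi_{a,\lfloor y\rfloor}$. For fixed offsets, this is a deterministic local quantizer with errors below $1$. The algorithm may call each entry up to $q$ times and must output one of the answers. This allows speculation and fixed-point iterations.

In both models, a call returns its level and the offset that it reads. The residual $R_a$ is a level $\mu_a$ plus an offset. The *selected call* at $a$ is the first call that yields the final value of $a$. No earlier call reads the same offset. In the feedback model, we set $q=1$.

An algorithm *uses $b'$ bits* if each $\mu_a$ lies in a set $K_a$ of at most $2^{b'}$ levels. These sets may depend on the Hessian but not on the offsets. They may differ between entries, and they need not be uniform or narrow.

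### 3.3 Costs

A *stage* is a batch of calls whose entries and arguments depend only on the Hessian and on the answers of earlier stages. When we count stages, all other computation is free.

To count *work*, we use straight-line programs on words of $O(b+\log m)$ bits, where $b$ is the bitwidth of Section 4. An instruction is a constant, a quantizer call, or an operation from a fixed finite set. Its operands, including the entry and argument of a call, are $O(1)$ earlier results at fixed positions. The work is the number of instructions. The program may depend arbitrarily on the Hessian, so setup is free.

To count *traffic*, we let only the constants depend on the Hessian. They start in slow memory, and operands must be in a cache. The traffic is the number of words loaded into the cache.

Random coins count as further constants. By averaging, we may fix them for each Hessian, so the proofs treat deterministic algorithms.

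## 4 Theoretical Results

Section 4.1 constructs the Hessians, and Section 4.2 rounds them with $b$ bits. Sections 4.3 and 4.4 prove the lower bounds. Sections 4.5 and 4.6 carry them over to damped and $D$-sided objectives.

Throughout, $c\ge3$ is a fixed integer, $b\ge3$ is an integer, and $m\ge n\ge3$ with $m$ sufficiently large. Wide layers follow by transposition. We assume
$$
q\le2^{\varepsilon b},\qquad \varepsilon=1/(10800c).
$$
Hidden constants depend only on $c$ and on the machine of Section 3.3.

### 4.1 The Hessians

Set
$$
\beta=2^{b-2},\qquad k=\lceil10c\log_\beta(2^bm)\rceil,\qquad \Gamma=\beta^k,\qquad \gamma=\Gamma^{19c},\qquad \nu=360ck,
$$
and let $P$ be a prime in $[\gamma,2\gamma]$. Then $k=\Theta(1+(\log m)/b)$. Since $2^b\le\beta^3$, we have
$$
(2^bm)^c\le\Gamma^{1/10},\qquad q^\nu\le\Gamma^{1/10},\qquad 2^{6kcb}\le\Gamma^{18c}. \tag{2}
$$

Let $\ell=(19c+1)k+1$ and $\ell'=2\ell-1$. Thus $\beta^{\ell-1}=\Gamma\gamma$, $\beta^{\ell'-1}=\Gamma^2\gamma^2$, and $9\ell'\le\nu$. Split an initial part of $\{1,\dots,m\}$ into the consecutive intervals
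$$
C_0,\ C_1,\dots,C_r,\ V_1,C_{r+1},\ V_2,C_{r+2},\ \dots,\ V_r,C_{2r},\ C_{2r+1}.
$$
The intervals $C_1,\dots,C_{2r}$ have length $\ell$, and each $V_g$ has length $\ell'$. The two ends have lengths $|C_{2r+1}|=3k+1$ and $|C_0|=\ell-3k-1$. We take the largest even $r$ that fits, so $r=\Theta(m/k)$. Write $S=C_1\cup\dots\cup C_r$.

For each $M\in\{0,\dots,P-1\}^{r\times S}$, we define a matrix $A\in\mathbb Z^{(3r+1)\times m}$. Each row has *digits* and *links*, and is zero elsewhere. From right to left, its digits carry the weights $1,\beta,\beta^2,\dots$.

| Row | Digits | Links |
|---|---|---|
| Chain row $g$, for $1\le g\le2r$ | $C_g$ | $\Gamma^2$ on $C_{g-1}$, and also on $V_{g-r}$ if $g>r$ |
| Chain row $2r+1$, the *closing row* | $C_0\cup C_{2r+1}$ | $\Gamma^2$ on the last $2k$ indices of $C_{2r}$ |
| Dense row $g$, for $1\le g\le r$ | $V_g$ | $4\Gamma PM_{g,i}$ at each $i\in S$ |

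Every index in the intervals is a digit of exactly one row. We write $w_i$ for the weight of digit $i$, and $e(p)$ for the last digit of row $p$. The closing row has its leading digits at the top of a column and its trailing digits at the bottom.

Let $h=\lfloor(n-1)/2\rfloor$. Column $s$ of $B\in\mathbb Z^{n\times h}$ has the values $\gamma,\gamma,1$ in rows $2s-1,2s,2s+1$ and is zero elsewhere. Finally, put
$$
G=A^\top A+\delta I,\qquad H=BB^\top+\delta I,\qquad \delta=\gamma^{-3}.
$$
Our *family* consists of the Hessians $H\otimes G$ for all $M$. Their condition numbers are $(2^bm)^{O(1)}$. The objective expands to
$$
\mathcal L(R)=\|ARB\|_{\mathrm F}^2+\delta\|AR\|_{\mathrm F}^2+\delta\|RB\|_{\mathrm F}^2+\delta^2\|R\|_{\mathrm F}^2. \tag{3}
$$

### 4.2 A Nested Sweep That Never Clips

Algorithm 1 maintains $W=AR$. It steers each column of $W$ toward a target $T$, one digit at a time.

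**Algorithm 1: Nested digit sweep**

Start with $W=0$. For $j=1,\dots,n$:

1. Set $T=0$ if $j=1$. Set $T=-W_{:,j-1}$ if $j$ is even. Otherwise set $T=-\gamma(W_{:,j-2}+W_{:,j-1})$.
2. For $i=1,\dots,m$:
   - If $i$ is a digit of row $p$, set $f=(T_p-W_{p,j})/w_i$. If $i$ is unused, set $f=0$.
   - Quantize $X_{i,j}+f$ to obtain $Z_{i,j}$.
   - Update $W_{:,j}\leftarrow W_{:,j}+A_{:,i}R_{i,j}$.

**Theorem 1.** *For every Hessian in the family and all weights with $|X_a|\le\beta-1$, Algorithm 1 uses only the $2^b$ levels $-2\beta,\dots,2\beta-1$. Its objective is at most $\mathcal B/4+1$ with nearest-integer rounding, and at most $\mathcal B+1$ with the jittered quantizer. It takes $mn$ stages and $O(m^2n/k)$ work. Moreover, $(3r+1)h\le\mathcal B\le2mn$.*

*Proof.* Write $R_{i,j}=f+E_{i,j}$. We analyze the sweep for arbitrary errors $|E_{i,j}|\le1$.

Just after digit $i$ of row $p$, we have $W_{p,j}-T_p=w_iE_{i,j}$. Row $p$ is zero after its last digit, so column $j$ ends with $W_{p,j}-T_p=E_{e(p),j}$. For odd $j\ge3$, the target is therefore $T_p=-\gamma E_{e(p),j-1}$. It follows that every target has entries of magnitude at most $\gamma+1$, and that
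$$
(ARB)_{p,s}=E_{e(p),2s+1}. \tag{4}
$$

We show by induction that $|f|\le\beta+1/4$, and hence $|R_{i,j}|\le2\beta$. The links of a row precede its first digit, except in the closing row, where they lie between $C_0$ and $C_{2r+1}$. Let $w$ be the weight of the digit that follows the links. In a chain row, the links sum to at most $m\Gamma^2$, and $w\ge\Gamma^3$. In a dense row, they sum to at most $16m\Gamma\gamma^2$, and $w=\Gamma^2\gamma^2$. Since $\Gamma\ge128m\beta$, both sums are at most $w/(8\beta)$. So the links change $W_{p,j}$ by at most $w/4$.

A first digit thus has $|f|\le(\gamma+1)/(\Gamma\gamma)+1/4\le1/2$. For any other digit $i$, the previous digit left a deviation of at most $\beta w_i$, so $|f|\le\beta+1/4$. This completes the induction. It also gives $|X_{i,j}+f|\le2\beta-3/4$, which proves the claim about the levels.

All entries of $AR$, $RB$ and $R$ have magnitude at most $6\beta\gamma$. The last three terms of Eq. (3) thus sum to at most $108mn\beta^2/\gamma\le1$.

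In the linear form $(ARB)_{p,s}$, the entry $(e(p),2s+1)$ comes last and has coefficient $1$. So its pivot is at least $1$. This gives $\mathcal B\ge(3r+1)h$, and Eq. (4) gives the two bounds on the objective. Now let $E$ have a single one at $a$ and zeros elsewhere. Then $R$ vanishes before $a$, $R_a=1$, and $\mathcal L(R)\le2$. Hence $\pi_a\le2$.

Each update costs $O(r)$ operations. In both models, all numbers are multiples of $1/(P\Gamma^2\gamma^2)$ and have magnitude $\Gamma^{O(1)}$, so they fit in $O(1)$ words. ∎

### 4.3 Lower Bound on the Stages

We call an algorithm *competitive* if it uses $cb$ bits and, for every Hessian in the family, achieves $\mathcal L(R)\le m^c\mathcal B$ with probability at least $1/2$. It thus gets $c$ times as many bits as Algorithm 1 and may be polynomially less accurate.

**Theorem 2.** *In either quantizer model, every competitive algorithm needs at least $(2r+2)h=\Omega(mn/k)$ stages.*

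Call a run *good* if all levels satisfy $\mu_a\in K_a$ and all entries of $ARB$ have magnitude at most $\Gamma$. Since $m^c\mathcal B\le2m^{c+2}\le\Gamma^2$, a competitive algorithm has a good run with probability at least $1/2$. The proofs use only this fact and $|K_a|\le2^{cb}$.

A *test* consists of a linear form $(ARB)_{p,s}$ in $R$, for a chain row $p$, and a partition of its support into *heavy*, *light* and *free* entries. The support has at most $9\ell'\le\nu$ entries. Consider the last stage that contains the selected call of a heavy or light entry. The test *fails* if the run is good and this stage contains the selected call of a heavy entry.

**Lemma 1.** *Suppose a test has $\phi$ free entries, and all its heavy coefficients are at least $w$. Then it fails with probability at most*
$$
\nu\,q^\nu\,2^{cb(\phi+1)}\,(2\Gamma/w+1/P).
$$

*Proof.* We take a union bound over guesses. A guess names a heavy entry $a$ that causes the failure. For each heavy or light entry, it states which of the at most $q$ calls is selected. It also gives the levels of $a$ and of the free entries. There are at most $\nu q^\nu2^{cb(\phi+1)}$ guesses.

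Fix a guess. Condition on the offsets of all entries other than $a$, and on the run before the stage that makes the guessed call at $a$. This determines the entries and arguments of that stage. The guess can be right only if all other guessed calls are made by this stage, and if the call at $a$ reads an offset that no earlier stage has read.

In that case, the guess determines the residuals of all other heavy and light entries. It also determines those of the free entries, because their levels are guessed and their offsets are fixed. The level of $a$ is guessed too. For the form to have magnitude at most $\Gamma$, the offset read at $a$ must then lie in a fixed interval of length at most $2\Gamma/w$. This offset is still uniform, so the probability is at most $2\Gamma/w+1/P$. ∎

*Proof of Theorem 2.* We use two kinds of tests for each $s=1,\dots,h$.

- A *chain test* uses any chain row. The last $2k$ digits of the row, in column $2s+1$, are light. All other entries are heavy. Here $\phi=0$ and $w=\Gamma^2$.
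- The *wrap test* uses the closing row. The entries in $C_0\times\{2s+1\}$ are light, and the other entries in column $2s+1$ are free. Those in columns $2s-1$ and $2s$ are heavy. Here $\phi=5k+1\le6k$ and $w=\gamma$.

By Eq. (2), both kinds satisfy $2^{cb\phi}(2\Gamma/w+1/P)\le3/\Gamma$. There are at most $m^2$ tests, and $\nu\le m$. So some test fails with probability at most
$$
3m^3q^\nu2^{cb}/\Gamma\le3\Gamma^{-4/5}\le1/4.
$$
Call a run *ordered* if it is good and no test fails. This happens with probability at least $1/4$.

Consider an ordered run. Let $\tau_{g,s}$ be the last stage with a selected call in $C_g\times\{2s+1\}$. For $g\ge1$, the chain test of row $g$ shows that $\tau_{g,s}$ is attained among the last $2k$ digits, and that every heavy entry is selected earlier. The links of row $g$ include an entry that attains $\tau_{g-1,s}$. Also, the heavy entries of the wrap test for $s+1$ include $C_{2r+1}\times\{2s+1\}$. Hence
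$$
\tau_{0,s}<\tau_{1,s}<\dots<\tau_{2r+1,s}<\tau_{0,s+1}, \tag{5}
$$
where the last inequality applies for $s<h$. These are $(2r+2)h$ distinct stages. ∎

For square layers, the proof shows that an anti-diagonal sweep with $cb$ bits exceeds $m^c\mathcal B$ with probability $1-o(1)$. This holds for all choices of its feedback factors and static scales.

### 4.4 Lower Bounds on Work and Memory Traffic

**Theorem 3.** *In either quantizer model, every competitive straight-line algorithm needs $\Omega(m^2n/k^2)$ work on some Hessian in the family. Suppose also that only its constants depend on the Hessian, that it has at most $m^c$ instructions, and that its cache holds $o(m^2/k^2)$ words. Then it needs $\Omega(m^2n/k^2)$ traffic.*

We will show that a cheap interval of the program predicts many products $Mu$ over the field $\mathbb F_P$. The next lemma rules this out for most $M$. Say that $M$ *fits* a set of pairs $(u,v)\in\mathbb F_P^S\times\mathbb F_P^r$ if at least $2P^{r/2}$ of them satisfy $Mu=v$.

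**Lemma 2.** *A uniformly random $M$ fits a given set of at most $P^r$ pairs with probability at most $P^{-r^2/4}$.*

*Proof.* Count the sequences of $r/2$ pairs that all satisfy $Mu=v$ and have linearly independent vectors $u$. There are at most $P^{r^2/2}$ independent candidates, and each is counted with probability $P^{-r^2/2}$. So the expected count is at most $1$.

If $M$ fits the set, then at least $2P^{r/2}$ distinct vectors $u$ are available. Fewer than $P^{r/2}$ of them lie in the span of those already chosen. So the count is at least $(P^{r/2})^{r/2}$. Markov's inequality gives the claim. ∎

*Proof of Theorem 3.* Let $\theta=\eta r^2$ for a small constant $\eta>0$. Assume that the work is at most $\theta h$ for every $M$, or that the traffic is at most $\theta h$ with a cache of at most $\theta$ words. In both cases, the program has at most $m^c$ instructions. We derive a contradiction, which suffices since $\theta h=\Theta(m^2n/k^2)$.

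**Patterns.** Treat each instruction as its own stage. In an ordered run, the $h$ *windows* $[\tau_{1,s},\tau_{2r,s}]$ are disjoint by Eq. (5). So one of them is *cheap*, meaning that it has at most $\theta$ instructions in the first case, or at most $\theta$ loads in the second. Take the first such $s$, and let
$$
\mathcal E=(S\cup V_1\cup\dots\cup V_r)\times\{2s-1,2s,2s+1\}.
$$
The chain tests show that all selected calls in $\mathcal E$ occur by time $\tau_{2r,s}$. For $1\le g\le r$, the call at time $\tau_{g,s}$ is the selected call of an entry $(i_g,2s+1)$ with $i_g\in C_g$. The entries $(i_g,2s-1)$ and $(i_g,2s)$ are heavy, so they are selected earlier.

The *pattern* of the run records:

- the index $s$ and the times $\tau_{1,s},\dots,\tau_{r,s},\tau_{2r,s}$;
- the indices $i_g$ and the levels of the entries $(i_g,2s+1)$;
- for each entry of $\mathcal E$, which of its at most $q$ calls is selected.

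Since $|\mathcal E|\le\nu r$, Eq. (2) bounds the number of patterns for each Hessian by
$$
n\,m^{c(r+1)}\,(m2^{cb})^r\,q^{\nu r}\le\Gamma^r. \tag{6}
$$

**Overwriting offsets.** Fix $M$ and a pattern. For a table $\xi$ of all offsets and a vector $x\in\mathbb F_P^r$, define a modified run. It uses $\xi$, except that the offset read at time $\tau_{g,s}$ is first overwritten by $x_g/P$, for $g=1,\dots,r$. Call $x$ *valid* for $\xi$ if the resulting transcript of calls and answers is that of some ordered run with this pattern.

In such a transcript, each overwritten offset is read for the first time. So the transcript has the same probability in the true run as in the modified run with uniform $x$. Hence
$$
\Pr[\text{the run is ordered with this pattern}]=\Pr_{\xi,x}[x\text{ is valid for }\xi]. \tag{7}
$$

**Extracting products.** For a valid $x$, read $R$ on $\mathcal E$ from the calls that the pattern names. All these values lie in $\frac1P\mathbb Z$. Define, modulo $P$,
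$$
u_i=P\,(RB)_{i,s}\quad(i\in S),\qquad 
v_g=\Big\lfloor-\frac1{4\Gamma}\sum_{i\in V_g}w_i\,(RB)_{i,s}\Big\rceil\quad(1\le g\le r).
$$
These formulas do not involve $M$. Since the run is good, dense row $g$ gives
$$
\Big|\sum_{i\in S}M_{g,i}\,P\,(RB)_{i,s}+\frac1{4\Gamma}\sum_{i\in V_g}w_i\,(RB)_{i,s}\Big|\le\frac14 .
$$
The first sum is an integer, so $Mu=v$ over $\mathbb F_P$.

For fixed $\xi$, distinct valid vectors give distinct $u$. Indeed, let $x$ and $x'$ first differ at coordinate $g$. Their runs agree before time $\tau_{g,s}$, so they agree on $R_{i_g,2s-1}$ and $R_{i_g,2s}$. The pattern fixes the level of $(i_g,2s+1)$. Thus the two values of $u_{i_g}$ differ by $x_g-x'_g\ne0$.

**Describing the window.** The run before the window does not depend on $x$. Given $\xi$, we can therefore compute $(u,v)$ from $x$ by simulating the window alone. The simulation needs a *description* with the following parts:

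- the pattern;
- for each entry of $\mathcal E$, its number of calls before the window, and its selected answer if that comes before the window;
- the constants and earlier results that the window uses;
- in the work case, the instructions of the window.

In the work case, the last two parts take $O(\theta)$ words. In the traffic case, the instructions are the same for all $M$. Every outside value that the window uses is either in the cache at its start or loaded during it, so there are at most $2\theta$ of them.

A description thus has $O((\theta+m)\log\Gamma)$ bits. We have $m=o(r^2)$ and $P\ge\Gamma$. For small enough $\eta$, there are therefore at most $P^{r^2/8}$ descriptions in total, over all $M$.

**Choosing $M$.** Any table $\xi$ and any description define a set of at most $P^r$ pairs $(u,v)$. We obtain it by simulating every $x$ and discarding simulations that lack a named call. This set does not depend on $M$. By Lemma 2, a union bound and averaging, there is an $M$ with
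$$
\Pr_\xi[M\text{ fits the set of some description}]\le P^{r^2/8}P^{-r^2/4}=P^{-r^2/8}.
$$
Fix this $M$. For every $\xi$ outside this event, each pattern has fewer than $2P^{r/2}$ valid vectors, because these give distinct pairs with $Mu=v$. By Eqs. (6) and (7), the run is ordered with probability at most
$$
\Gamma^r\big(P^{-r^2/8}+2P^{-r/2}\big)<1/4 .
$$
This contradicts the proof of Theorem 2. ∎

For $b=\Omega(\log m)$, we have $k=O(1)$. Algorithm 1 is then optimal on the family in stages, work and traffic, up to constant factors. Neither fast matrix multiplication nor any number of blocking levels improves its order of cost. For constant $b$, it is optimal up to a factor $O(\log m)$.

### 4.5 Damped Hessians

A common way to keep corrected values small is to damp the Hessian. Damping $G$ and $H$ separately preserves the Kronecker form, but damping their product does not. Let $\mathcal L_\lambda(R)=\mathcal L(R)+\lambda\|R\|_{\mathrm F}^2$ be the objective of $H\otimes G+\lambda I$, and let $\mathcal B_\lambda$ be the sum of its pivots.

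**Corollary 1.** *Take the family for $b=\lceil(c/\varepsilon)\log_2m\rceil$, and let $\lambda=1/(4\beta^2mn)$. Consider an algorithm in the jittered model with unrestricted levels and at most $m^c$ calls per entry. Suppose it achieves $\mathcal L_\lambda(R)\le m^c\mathcal B_\lambda$ with probability at least $1/2$ on every member. Then it needs $\Omega(mn)$ stages. Under the machine assumptions of Theorem 3, it needs $\Omega(m^2n)$ work and traffic.*

*Proof.* The residuals that bound the pivots in Theorem 1 have entries of magnitude at most $2\beta$. So each damped pivot is at most $3$, and a successful run has $\mathcal L_\lambda(R)\le3m^{c+2}$. The entries of $ARB$ then have magnitude at most $\Gamma$, and $|R_a|\le2^bm^{c/2+2}\le2^{2b}$. The run is thus good for $K_a=\mathbb Z\cap[-2^{2b},2^{2b}]$, which has at most $2^{cb}$ elements. Also $m^c\le2^{\varepsilon b}$ and $k=O(1)$. The proofs of Theorems 2 and 3 now apply. ∎

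GPTQ on the damped Hessian achieves $\mathcal L_\lambda(R)\le\mathcal B_\lambda$. So the corollary covers every algorithm in this model that reproduces its output, as GPTQ-2D does for $\lambda=0$.

### 4.6 Higher-Dimensional Extension

Let $X$ be a tensor with mode sizes $m=n_1\ge\dots\ge n_D$ and $N=\prod_dn_d$ entries. Its Hessian is $G^{(D)}\otimes\dots\otimes G^{(1)}$. We order the entries with the first index running fastest, and define $\mathcal B$ and competitive algorithms as before.

**Theorem 4.** *Fix $D\ge2$ and $c\ge D+1$. There are constants $\varepsilon>0$ and $n_0$ such that the following holds for $n_D\ge n_0$, $b\ge3$ and $q\le2^{\varepsilon b}$. There are a prime $P$ and a family of $D$-fold Kronecker products, with $P$ and all condition numbers at most $(2^bm)^{O(1)}$, with these properties:*

1. *A $b$-bit sweep meets the objective bounds of Theorem 1 in $N$ stages and $O(Nm/k)$ work.*
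2. *In either quantizer model, every competitive algorithm needs $\Omega(N/k)$ stages.*
3. *Under the machine assumptions of Theorem 3, it needs $\Omega(Nm/k^2)$ work and traffic.*

Appendix A gives the proof. On an unbounded grid, the buffered $D$-sided sweep of GPTQ-2D takes only $1+\sum_d(n_d-1)$ stages. Its $O(Nm)$ work equals our lower bound when $b=\Omega(\log m)$.

## 5 Conclusion

The combination of parallel speed and error bound in GPTQ-2D depends on an unbounded grid. At a fixed bitwidth, a black-box algorithm may need nearly one stage per weight to approach the same bound. A straight-line program then also needs nearly cubic work and, with a small cache, nearly cubic traffic.

These are worst-case results, and the condition numbers are polynomials of large degree. They do not show that the effect occurs in trained networks or after random rotations. Theorems 2 to 4 limit the bits of each entry, so they do not cover variable-length codes. The bounds do not cover algorithms that inspect both the weights and the grid in advance, and the work bound does not cover data-dependent addressing. Our upper bounds apply only to the constructed family. We leave open whether cubic work suffices to approach $\mathcal B_\lambda$ for every damped Kronecker Hessian.

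## References

- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- J. Birnick. The lattice geometry of neural network quantization. *ICLR*, 2026. arXiv:2508.01077.
- J. Birnick and R. Saab. FastKron: Efficient quantization with Kronecker-factored Hessians. arXiv:2608.06291, 2026a.
- J. Birnick and R. Saab. WaterKron and FlipFlop Hessian. arXiv:2609.14706, 2026b.
- J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
- J. Chen, T. Hoefler and D. Alistarh. GPTQ-2D: Cubic-time two-sided adaptive rounding. arXiv:2607.27042, 2026.
- J. Chen, Y. Shabanzadeh, E. Crnčević, T. Hoefler and D. Alistarh. The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm. *ICLR*, 2026. arXiv:2507.18553.
- E. Chou and C. S. Güntürk. Distributed noise-shaping quantization: I. *Constructive Approximation*, 2016.
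- B. Cohen and K. Pietrzak. Simple proofs of sequential work. *EUROCRYPT*, 2018.
- I. Daubechies, R. DeVore, C. S. Güntürk and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 2006.
- E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. *ICLR*, 2023.
- M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.
- J. Kim et al. BoA: Attention-aware post-training quantization without backpropagation. *ICML*, 2025.
- M. Mahmoody, T. Moran and S. Vadhan. Publicly verifiable proofs of sequential work. *ITCS*, 2013.
- C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 1949.
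- A. Tseng, Z. Sun and C. De Sa. Model-preserving adaptive rounding. *ICML*, 2026. arXiv:2505.22988.
- H. Zhang, S. Zhang, I. Colbert and R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. Preprint, 2025.

## Appendix A: Proof of Theorem 4

Constants may now depend on $D$. We keep $\beta$, $k$, $\Gamma$, $\gamma$ and $\ell$. The product $\times_d$ applies a matrix along mode $d$.

**The factors.** The matrix $A^{(1)}$ is the matrix $A$ of Section 4.1, with new values of $P$ and $\ell'$ chosen below. For $d\ge2$, the matrix $A^{(d)}$ has $h_d$ rows, each with $\ell_d$ digits in base $\beta_d$. It uses consecutive intervals $C^{(d)}_0,\dots,C^{(d)}_{h_d}$, with $h_d$ as large as fits.

- Row $g<h_d$ has the digits $C^{(d)}_g$ and links of weight $\beta_d$ on $C^{(d)}_{g-1}$.
- The closing row $h_d$ has the digits $C^{(d)}_0\cup C^{(d)}_{h_d}$, where $|C^{(d)}_{h_d}|=4$. It has one link of weight $\beta_d$, at the last index of $C^{(d)}_{h_d-1}$.

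Let $U_d$ be the support of the closing row of mode $d$. Thus $|U_1|=\ell+2k$, and $|U_d|=\ell_d+1$ for $d\ge2$. Start with $\beta_2=\gamma$. For $d=2,\dots,D$, set
$$
\phi_d=5\prod_{d'<d}|U_{d'}|,\qquad \beta_{d+1}=\beta_d\,2^{cb\phi_d},
$$
and let $\ell_d\ge5$ be minimal with $\beta_d^{\ell_d-1}\ge8\beta_{d+1}$. By induction, $\phi_d=O(k)$, $\beta_{d+1}=\Gamma^{O(1)}$, and $\ell_d=O(1)$. So $h_d=\Theta(n_d)$, and $h_d\ge2$ for large $n_0$.

Choose a prime $P\in[\beta_D,2\beta_D]$. Let $\ell'$ be minimal with $\beta^{\ell'-1}\ge\Gamma^2P^2$. Then $\ell'=O(k)$, and $r=\Theta(m/k)$ as before. Put $G^{(d)}={A^{(d)}}^\top A^{(d)}+\delta I$.

**The sweep.** We define a procedure $\mathrm{Fit}_d(T)$ for a slab that spans modes $1,\dots,d$. Its target $T$ has entries of magnitude at most $2\beta_{d+1}$. It makes
$$
R\times_1A^{(1)}\cdots\times_dA^{(d)}-T
$$
equal to the subtensor of $E$ at the last digits of the rows.

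The procedure $\mathrm{Fit}_1$ is the inner loop of Algorithm 1. For $d\ge2$, the procedure $\mathrm{Fit}_d$ runs that loop along mode $d$, for all tuples of rows of the lower modes at once. It passes each tensor of values $f$ to $\mathrm{Fit}_{d-1}$, which acts as a quantizer with errors at most $1$.

Write $\beta_1=\beta$. In every mode, the target is at most a quarter of the first digit's weight. The links sum to at most $w/(8\beta_d)$, where $w$ is the weight of the digit that follows them. So the induction in Theorem 1 gives $|f|\le\beta_d+1/4$. All recursive targets are therefore admissible, and nothing is clipped.

We run $\mathrm{Fit}_D(0)$. Mode 1 costs $O(Nr)$ work, and each other mode costs $O(N)$ because its matrix is sparse. A small enough $\delta=\Gamma^{-O(1)}$ makes the terms of the objective that contain $\delta$ sum to at most $1$. The pivot argument of Theorem 1 then gives both objective bounds and $\mathcal B\le2N$.

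**The tests.** For $1\le d<D$, a *suffix* $\sigma=(g_{d+1},\dots,g_D)$ names one row in each mode above $d$. Let $e(\sigma)$ be the tuple of their last digits. In the tensor product of these rows, $e(\sigma)$ has coefficient $1$. All other nonzero coefficients are at least $\beta_{d+1}$.

- A chain test combines a chain row of mode 1 with a suffix for $d=1$. The entries at the last $2k$ digits of that row and at $e(\sigma)$ are light. The others are heavy, with $w=\Gamma^2$.
- A wrap test combines the closing rows of modes $1,\dots,d$ with a suffix $\sigma$. Entries whose higher indices differ from $e(\sigma)$ are heavy, with $w=\beta_{d+1}$. The light entries are $U_1\times\dots\times U_{d-1}\times C_0^{(d)}\times\{e(\sigma)\}$, where $C_0^{(1)}=C_0$. The rest are free. There are $5k+1$ free entries for $d=1$, and $\phi_d$ otherwise.

All supports have size at most some $\nu=O(k)$. We choose $\varepsilon$ so that $q^\nu\le\Gamma^{1/10}$. Each test satisfies $2^{cb\phi}(2\Gamma/w+1/P)\le3/\Gamma$, and there are at most $N\le m^D$ tests. Since $c\ge D+1$, Lemma 1 again shows that a run is ordered with probability at least $1/4$.

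**The order.** Consider an ordered run. For a suffix with $d=1$, let $\tau_{g,\sigma}$ be the last stage with a selected call in $C_g\times\{e(\sigma)\}$. The chain tests give $\tau_{0,\sigma}<\dots<\tau_{2r+1,\sigma}$.

For any suffix, let $\tau(\sigma)$ be the last stage with a selected call among the light entries of its wrap test. For $d=1$, this is $\tau_{0,\sigma}$. For $d\ge2$, these entries are heavy in the wrap test of the longer suffix $(1,\sigma)$. Hence $\tau(\sigma)<\tau(1,\sigma)$.

Order the suffixes for $d=1$ with the first coordinate running fastest. Two consecutive ones have the form
$$
\sigma^-=(h_2,\dots,h_d,g-1,\sigma'),\qquad \sigma^+=(1,\dots,1,g,\sigma'),
$$
with $g>1$. The entries $C_{2r+1}\times\{e(\sigma^-)\}$ are heavy in the wrap test of $(g,\sigma')$. Therefore
$$
\tau_{2r+1,\sigma^-}<\tau(g,\sigma')\le\tau_{0,\sigma^+}.
$$
This gives $(2r+2)\prod_{d\ge2}h_d=\Omega(N/k)$ distinct stages.

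**Work and traffic.** The windows $[\tau_{1,\sigma},\tau_{2r,\sigma}]$ are disjoint, and there are $\prod_{d\ge2}h_d=\Theta(N/m)$ of them. We repeat the proof of Theorem 3 with $\sigma$ in place of $s$, and with
$$
\big(R\times_2A^{(2)}\cdots\times_DA^{(D)}\big)_{i,\sigma}
$$
in place of $(RB)_{i,s}$. This is an integer combination of $O(1)$ residuals. The entry $(i,e(\sigma))$ has coefficient $1$, and the others are heavy in a chain test. So the identity $Mu=v$ and the injectivity of $x\mapsto u$ hold as before.

The set $\mathcal E$ has $O(kr)$ entries, and we take $\nu$ large enough that $|\mathcal E|\le\nu r$. A program that violates the work bound has at most $Nm\le m^c$ instructions. There are at most $m^c$ suffixes, so the number of patterns is still at most $\Gamma^r$. The descriptions still have $O((\theta+m)\log\Gamma)$ bits. The same contradiction gives the bound $\eta r^2\prod_{d\ge2}h_d=\Omega(Nm/k^2)$. ∎
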